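# WEIGHTED ℓ_p MINIMIZATION WITH A SMALL EXPONENT IS A UNIVERSALLY OPTIMAL DECODER FOR APPROXIMATELY SPARSE SIGNALS IN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known error bounds for weighted $\ell_p$ minimization do not tell which exponent and weight should be used, or whether another decoder would do better. In this paper these questions are answered for $m\times n$ Gaussian matrices. For $p\le c/\log(4n/m)$, equality-constrained weighted $\ell_p$ minimization is proved to be optimal on every symmetric solid class of signals at once. Up to a constant factor and an additive term of the order of the noise, its error is at most that of the best decoder which knows the class and the noise level and receives $(1-\eta)m$ measurements. The constants depend only on $\eta$, and the range of $p$ is sharp up to a constant. Moreover, let $k\le(1-\eta)m$, and let a support estimate of size at most $m$ miss $b$ of the $k$ largest entries. For an explicit weight and $p\le c/\log^2(4n/m)$, the noise and the $\ell_2$ tail of the signal are amplified by at most $(n/m)^{b/(m-k)}$ times a power of $\log(4n/m)$. No decoder achieves a smaller power of $n/m$.

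*Mathematics subject classification:* 94A12, 94A15, 62C20.

*Key words:* Weighted $\ell_p$ minimization, Approximately sparse signal, Partial support information, Minimax error, Universal decoder.

## 1. Introduction

Compressed sensing seeks to reconstruct a signal $x\in\mathbb R^n$ from
$$y=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $z$ is noise. Signals met in practice are only approximately sparse, and an estimate $\tilde T$ of the positions of their large entries is often at hand. Such an estimate can be used through
$$\hat x\in\arg\min_u\{\|\mathrm w\circ u\|_p^p:\ y-Au\in\mathcal B\},\qquad 0<p\le1.\tag{1.2}$$
Here $\circ$ is the entrywise product, $\mathcal B$ describes the noise, and the weight $\mathrm w_i$ equals some $w\le 1$ on $\tilde T$ and $1$ elsewhere.

Restricted isometry conditions for (1.2) were given in [11–14]. Du and Wan [6] treated approximately sparse signals when at least half of $\tilde T$ is correct. Write $x_{-\max(k)}$ for $x$ with its $k$ largest entries deleted. If $\mathcal B$ is an $\ell_2$ ball of radius $\varepsilon\ge\|z\|_2$, their condition yields
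$$\|\hat x-x\|_2\le C_1\varepsilon+C_2\|\mathrm w\circ x_{-\max(k)}\|_p.\tag{1.3}$$
As $p$ decreases, the condition becomes weaker, but so does the conclusion. The constant $C_1$ contains the factor $2^{1/p}$, and for the test signal $x_j=j^{-2}$ of [6] the last term is unbounded in $n$ once $p\le1/2$. The experiments in [6] mostly favour small $p$, and the exceptions are attributed to the difficulty of the optimization. This leaves open how accurate the minimizer itself is for small $p$, and which $p$ and $w$ are best.

More is known for Gaussian matrices. Chartrand and Staneva [2] obtained exact recovery from $C_1(p)k+pC_2(p)k\log(n/k)$ measurements. Stable versions, a converse and threshold estimates are in [20], [9] and [21, 23], respectively. Wojtaszczyk [24] for $p=1$, and Saab and Yilmaz [19] for $p<1$, showed that the equality-constrained decoder has error $O(\|x_{-\max(k)}\|_2)$ with high probability. There $k$ is at most of order $m/\log(n/m)$, and the constants depend on $p$. Zheng et al. [26] predicted by the non-rigorous replica method that $p$ near $0$ is the best exponent at low noise. Optimal weights for $p=1$ are studied in [8]. Outside the $\ell_p$ family, Wu and Verdú [25] analysed optimal decoders for a known i.i.d. prior, and Jalali, Maleki and Baraniuk [16] built a universal decoder from Kolmogorov complexity.

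In this paper we compare (1.2) with *all* decoders. We take $\mathcal B=\{0\}$, so that neither the sparsity nor the noise level is used. We prove that this decoder is essentially minimax on every symmetric solid class when $p\log(4n/m)$ is small, and that the unweighted decoder loses this property when $p\log(4n/m)$ is large. We also give an explicit weight which attains the best possible noise amplification, up to a logarithmic factor, for support estimates of any accuracy. The results concern global minimizers, and no efficient algorithm is claimed. They hold with high probability for each fixed signal, which is unavoidable for bounds in terms of the $\ell_2$ tail [3].

Section 2 contains definitions and lemmas. The main results are stated in Section 3 and proved in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

The entries of $A$ are independent $N(0,1/m)$ variables, and $x,z$ are arbitrary fixed vectors. For an index set $T$, the symbols $x_T$ and $A_T$ denote restriction to $T$. Put $\log_+=\max\{\log,0\}$ and
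$$L=\log(4n/m),\qquad \Lambda=L+\tfrac32\log L .$$
We assume $n\ge2m$ and $L\le m^{1/4}$. In particular $2<L\le\Lambda\le2L$.

Fix $\eta\in(0,1/2)$. Positive constants $c,C$ depend at most on $\eta$ and may change from line to line. *With high probability* means with probability at least $1-C\exp(-cm^{1/4})$. In proving such statements we may assume that $m$ is large.

**Definition 2.1.** Numbers $\ell_1,\dots,\ell_n\in[0,\Lambda]$ are *admissible lengths* if $\sum_ie^{-\ell_i}\le mL^{-3/2}$. We write $\ell(T)=\sum_{i\in T}\ell_i$. The associated weights and decoder are
$$\mathrm w_i=\Big(\frac{1+p\ell_i}{1+p\Lambda}\Big)^{1/p},\qquad \hat x\in\arg\min_u\{\|\mathrm w\circ u\|_p^p:\ Au=y\}.\tag{2.1}$$

The choice $\ell_i\equiv\Lambda$ gives standard $\ell_p$ minimization. Given a support estimate $\tilde T$, put $\tilde n=\max\{m,|\tilde T|\}$. The lengths $\Lambda-\log(n/\tilde n)$ on $\tilde T$ and $\Lambda$ elsewhere are admissible. They give the weight $1$ off $\tilde T$, and on $\tilde T$ the weight
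$$w=\Big(1-\frac{p\log(n/\tilde n)}{1+p\Lambda}\Big)^{1/p},\tag{2.2}$$
which tends to $\tilde n/n$ as $p\to0$.

For $p<1$ every minimizer in (2.1) is $m$-sparse. Otherwise its support would carry a nonzero kernel vector, along which the objective is locally strictly concave.

**Definition 2.2.** A set $\mathcal K\subset\mathbb R^n$ is *symmetric and solid* if it is closed under permutations of the coordinates and under multiplication of individual coordinates by numbers in $[-1,1]$. For any set $\mathcal K$, the *minimax error* $\mathcal R_m(\mathcal K,\epsilon)$ is the infimum of all $r$ for which some Borel map $\Delta$ satisfies
$$\mathbb P\big(\|\Delta(A,Ax+\xi)-x\|_2\le r\big)\ge\tfrac12\quad\text{for all }x\in\mathcal K,$$
where $\xi\sim N(0,\epsilon^2I_m/m)$ is independent of $A$.

Sparse vectors, $\ell_q$ balls, weak $\ell_q$ balls and the sets $\{x:\|x_{-\max(k)}\|_2\le a_k\text{ for all }k\}$ are all symmetric and solid.

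**Lemma 2.1.** *Let $G$ be an $a\times b$ matrix with independent $N(0,1)$ entries, and let $s>0$.*

(i) ([4]) *If $a\ge b$, all singular values of $G$ are within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$.*

(ii) ([7]) *If $a=b$, then $\mathbb P(\sigma_{\min}(G)\le s/\sqrt a)\le Cs$.*

(iii) (Kashin's theorem; see [10, Ch. 10]) *If $b=2a$, then with probability at least $1-Ce^{-ca}$ every $h\in\ker G$ satisfies $\|h\|_2\le C\|h\|_1/\sqrt a$.*

**Lemma 2.2.** (i) *With probability at least $1-e^{-m}$,*
$$\|Av\|_2\le C\big(\|v\|_2+\sqrt{L/m}\,\|v\|_1\big)\quad\text{for all }v\in\mathbb R^n.\tag{2.3}$$
(ii) *If $G$ is a $d\times2d$ standard Gaussian matrix, then with probability at least $1-Ce^{-cd}$ every $g\in\mathbb R^d$ equals $Gv$ for a $d$-sparse $v$ with $\|v\|_2\le C\|g\|_2/\sqrt d$.*

*Proof.* (i) There are at most $e^{Cm}$ sets $S$ of size $\lceil m/L\rceil$. By Lemma 2.1(i) and a union bound, $\|A_S\|\le C$ for all of them. Split $v$ into blocks of this size in order of decreasing modulus and sum over the blocks.

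(ii) By Lemma 2.1(i), the solution $v_0$ of least $\ell_2$ norm satisfies the norm bound. Let $v$ be a $d$-sparse solution of least $\ell_1$ norm. Lemma 2.1(iii) gives $\|v-v_0\|_2\le C\|v_0\|_1/\sqrt d\le C\|v_0\|_2$. □

The next lemma adapts Kaufman's energy method for projections [17]. It holds for all $m,n\ge1$.

**Lemma 2.3.** *There is an absolute constant $C_*\ge1$ with the following property. Let $E>0$, $0<\delta\le1$ and $0\le\epsilon\le\delta E$, and put $\mathcal D=\{2^{-j}\delta E:j=0,1,\dots\}\cap[\epsilon,\infty)$. Let $X,X'$ be i.i.d. random vectors in $\mathcal K$ with $\|X\|_2\le2E$. If*
$$\sum_{D\in\mathcal D}(E/D)^m\,\mathbb P(\|X-X'\|_2\le D)\le C_*^{-m},\tag{2.4}$$
*then $\mathcal R_m(\mathcal K,\epsilon)\ge\delta E/3$.*

*Proof.* First let $\epsilon>0$. Let $\varphi$ be the density of $\xi$, and let $q_A$ be the density of $y=AX+\xi$ given $A$. Given $(A,y)$, draw $X''$ independently of $X$ from the conditional law of $X$. If some decoder has error at most $\delta E/2$ with probability at least $2/5$, then Jensen's inequality gives
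$$\mathbb P(\|X-X''\|_2\le\delta E)\ge4/25.\tag{2.5}$$

Let $V\le(CE/\sqrt m)^m$ be the volume of the ball of radius $15E$ in $\mathbb R^m$. Since $\mathbb E\|y\|_2^2\le5E^2$, the vector $y$ lies outside this ball with probability at most $1/40$. Hence $\mathbb P(q_A(y)<1/(40V))\le1/20$.

Given $A$, the triple $(X,X'',y)$ has density $\varphi(y-Ax)\varphi(y-Ax')/q_A(y)$ with respect to the law of $(X,X')$ times Lebesgue measure. Integrating the numerator over $y$ and $A$, we bound the left side of (2.5) by
$$\frac1{20}+40V\,\mathbb E\Big[\mathbf 1_{\{\|X-X'\|_2\le\delta E\}}\Big(\frac{m}{2\pi(\|X-X'\|_2^2+2\epsilon^2)}\Big)^{m/2}\Big].$$
Split the expectation according to the $D\in\mathcal D$ with $D/2<\max\{\|X-X'\|_2,\epsilon\}\le D$. The second term is then at most $C^m$ times the sum in (2.4). For large $C_*$ this contradicts (2.5).

Now let $\epsilon=0$, and suppose that $\Delta$ has error at most $\delta E/3$ with probability at least $1/2$. By Lusin's theorem, some continuous map agrees with $\Delta$ at $(A,AX)$ with probability at least $0.99$. For a small enough positive noise level, this map has error at most $\delta E/2$ with probability at least $2/5$. This was just excluded. □

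## 3. Main Results

Put $\phi_p(t)=(1-t^{-p})/p$ for $t\ge1$, and $\phi_p(t)=0$ for $0\le t<1$. Thus $\phi_p\to\log_+$ as $p\to0$. The following inequality underlies all our upper bounds.

**Theorem 3.1.** *Let $0<p\le1/L$, let the lengths $\ell_i$ be admissible, and let $T$ be a set of size $k\le(1-\eta)m$. With high probability, for every minimizer in (2.1) and every positive $\tau\ge\|x_{T^c}\|_2+\|z\|_2$, the error $E=\|\hat x-x\|_2$ satisfies*
$$(m-k)\,\phi_p\Big(\frac E\tau\Big)+\sum_{i\in T}\phi_p\Big(\frac{E}{\max\{\sqrt m|x_i|,\tau\}}\Big)\le\ell(T)+Cm.\tag{3.1}$$

**Corollary 3.1.** *If in addition $p\le c/L$, and $\gamma=\ell(T)/(m-k)$, then with high probability*
$$\|\hat x-x\|_2\le Ce^{\gamma+p\gamma^2}\big(\|x_{T^c}\|_2+\|z\|_2\big).\tag{3.2}$$

**Remark 3.1.** For $k\le m/L$ the factor in (3.2) is bounded independently of $p$, and the tail is measured in $\ell_2$. So in this setting neither loss in (1.3) occurs. Unlike the bounds of [19, 24], (3.2) remains valid up to $k=(1-\eta)m$, even when $n/m\to\infty$.

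The next theorem is the principal result. Let $m'=\lceil(1-\eta)m\rceil$.

**Theorem 3.2.** *Let $0<p\le c/L$ and let the lengths $\ell_i$ be admissible. Let $\mathcal K$ be any symmetric solid set, $x\in\mathcal K$ and $\|z\|_2\le\epsilon$. With high probability, every minimizer in (2.1) satisfies*
$$\|\hat x-x\|_2\le C\big(\mathcal R_{m'}(\mathcal K,\epsilon)+\epsilon\big).\tag{3.3}$$

**Remark 3.2.** Neither the decoder nor the constants depend on $\mathcal K$ or $\epsilon$. One may take for $\mathcal K$ the smallest symmetric solid set containing $x$. The competing decoder is then designed with knowledge of the sorted moduli of $x$.

The range of exponents cannot be enlarged beyond a constant factor.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $C_0/L\le p\le1$, $\mathrm w=\mathbf 1$ and $z=0$, and let $x$ have exactly $\lfloor m/2\rfloor$ nonzero entries, all of equal modulus. With high probability $x$ is not a minimizer in (2.1), although the class $\mathcal K$ of $\lfloor m/2\rfloor$-sparse vectors has $\mathcal R_{m'}(\mathcal K,0)=0$.*

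Finally we determine the value of partial support information. Here the competing decoder receives all $m$ measurements.

**Theorem 3.4.** *Let $|\tilde T|\le n/2$, and let $a,b\ge0$ be integers with $a\le|\tilde T|$ and $k=a+b\le(1-\eta)m$. Put*
$$\Gamma=\big[(\tilde n/m)^a(n/m)^b\big]^{1/(m-k)}.$$
(i) *Let $0<p\le c/L^2$ and use the weight (2.2). If $|T\cap\tilde T|=a$ and $|T\setminus\tilde T|=b$, then with high probability*
$$\|\hat x-x\|_2\le C\,L^{\frac{3k}{2(m-k)}}\,\Gamma\,\big(\|x_{T^c}\|_2+\|z\|_2\big).$$
(ii) *Let $\mathcal K_{a,b}$ consist of the vectors with at most $a$ nonzero entries in $\tilde T$ and at most $b$ outside it. Then $\mathcal R_m(\mathcal K_{a,b},\epsilon)+\epsilon\ge c\,\Gamma\epsilon$.*

**Remark 3.3.** In the notation of [6], let $|\tilde T|=\rho k\le m$ and $a=\alpha\rho k$. Then
$$\Gamma=(n/m)^{(1-\alpha\rho)k/(m-k)}.$$
Every correct index lowers this exponent, nothing special happens at $\alpha=1/2$, and the weight (2.2) does not involve $\alpha$. The two parts of the theorem agree up to a constant when $n/m$ is bounded or $k\le m/\log L$.

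## 4. Proofs of the Main Results

### 4.1. Proof of Theorem 3.1

As $p\to0$, the objective behaves like a sum of logarithms [18]. We treat it as a description length, with admissibility in the role of Kraft's inequality, in the spirit of [1]. Proposition 4.1 shows that solutions far from $x$ are expensive, and Proposition 4.2 constructs a cheap solution. The two estimates must agree up to a factor $1+O(p)$, and this determines the term $\frac32\log L$ in $\Lambda$.

**Proposition 4.1.** *Let $0<p\le1/L$. With high probability, every $m$-sparse $u\ne x$ with $Au=y$ satisfies*
$$\sum_i(1+p\ell_i)\min\Big\{1,\frac{\sqrt m\,|u_i|}{\sqrt L\,\|u-x\|_2}\Big\}^p\ge(1-Cp)m.\tag{4.1}$$

*Proof.* (i) *Possible scales.* We work on the event (2.3). By Lemma 2.1(ii) and a union bound, we may also assume $\|A_S^{-1}\|\le n^{4m}$ whenever $|S|=m$. If such an $S$ contains the support of $u$, then $(u-x)_S=A_S^{-1}(z+Ax_{S^c})$. With $\kappa=\max\{\|x_{S^c}\|_\infty,\|z\|_2\}$, it follows that
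$$\kappa/(C\sqrt n)\le\|u-x\|_2\le Cn^{4m+1}\kappa .$$
The number $\kappa$ has at most $n+1$ possible values. So there is a deterministic set of at most $e^{Cm}$ scales $E$, one of which satisfies $E/2<\|u-x\|_2\le E$.

(ii) *A first moment.* Fix one such scale, and rescale $x,z,u$ so that $E=\sqrt m$. Let $\beta=1-1/L$ and $f_i(s)=e^{-\ell_i}\min\{1,|s|/\sqrt L\}^{-\beta}$. Then
$$\int f_i(s)e^{-(s-x_i)^2}ds\le e^{-\ell_i}\sqrt L\,(2L+\sqrt\pi)\le3L^{3/2}e^{-\ell_i}.$$
For $t<0$ define
$$Z_t=e^{-mt}\sum_{U}\int_{\mathbb R^U}\mathbf 1_{\{\|v-x\|_2\ge\sqrt m/4\}}\exp\big(-\|v-x\|_2^2-e^{-t}\sqrt m\|Av-y\|_2\big)\prod_{i\in U}f_i(v_i)\,dv .$$
The sum is over all index sets, and $U=\emptyset$ means evaluation at $v=0$.

For $\|v-x\|_2\ge\sqrt m/4$, the density of $Av-y$ is at most $C^m$. Also $\int_{\mathbb R^m}\exp(-e^{-t}\sqrt m\|g\|_2)\,dg\le C^me^{mt}$. Admissibility therefore gives
$$\mathbb EZ_t\le C^m\prod_i(1+3L^{3/2}e^{-\ell_i})\le e^{Cm}.$$
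By Markov's inequality, with high probability the following holds at all the scales from (i):
$$\int_{-\infty}^0Z_t\,pe^{pt}dt\le e^{Cm}.\tag{4.2}$$

(iii) *One inequality for each level.* Let $u$ have support $S$, with $\sqrt m/2<\|u-x\|_2\le\sqrt m$. For $i\in S$ put $V_i=\log\min\{1,|u_i|/\sqrt L\}$. For $t<0$ put
$$U=U_t=\{i\in S:V_i>t\},\qquad \nu_t=\sum_{i\in S\setminus U}e^{V_i-t}.$$
We claim that
$$mt+\sum_{i\in U}(\ell_i+\beta V_i-t)\ge-\log(1+Z_t)-C(m+L\nu_t).\tag{4.3}$$
The summands on the left are nonnegative. If $e^t(\sqrt m+\sqrt{L\nu_t})\ge\sqrt m/4$, then $-t\le C(1+L\nu_t/m)$, and (4.3) follows.

Assume the opposite inequality. The vector $u'=u_{S\setminus U}$ satisfies $\|u'\|_1=\sqrt Le^t\nu_t$ and $\|u'\|_2\le e^t\sqrt{L\nu_t}$. Hence (2.3) gives
$$e^{-t}\sqrt m\|Au'\|_2\le C(m+L\nu_t).$$
Consider the cube of points $v=u_U+e^t\zeta$ with $\zeta\in[-\frac12,\frac12]^U$, which has volume $e^{t|U|}$. On it we have:

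- $\|v-u\|_2<\sqrt m/4$, so that $\sqrt m/4\le\|v-x\|_2\le2\sqrt m$;
- $|v_i|\le2|u_i|$, so that $f_i(v_i)\ge\frac12e^{-\ell_i-\beta V_i}$ for $i\in U$;
- $Av-y=e^tA\zeta-Au'$.

The columns of $A$ have norm at most $C$, so the mean of $\|A\zeta\|_2$ over the cube is at most $C\sqrt m$. Restricting $Z_t$ to the cube and applying Jensen's inequality proves (4.3).

(iv) *Averaging over levels.* Integrate (4.3) against the probability density $pe^{pt}$ on $t<0$. We have $\int t\,pe^{pt}dt=-1/p$, $\int\nu_t\,pe^{pt}dt\le pm\le m/L$, and
$$\int_{-\infty}^{V_i}(\ell_i+\beta V_i-t)\,pe^{pt}dt=e^{pV_i}\Big(\ell_i+\frac{|V_i|}L+\frac1p\Big).$$
Put $Y=\sum_{i\in S}(1+p\ell_i)e^{pV_i}$. By (4.2) and the concavity of the logarithm,
$$m-Y\le Cpm+\frac1L\sum_{i\in S}p|V_i|e^{pV_i}.$$
Since $se^{-s}\le1-e^{-s}$, the last sum is at most $m-\sum_Se^{pV_i}\le m-Y+p\Lambda m$. As $L>2$ and $\Lambda\le2L$, we obtain $m-Y\le Cpm$. The left side of (4.1) is at least $Y$. □

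The next construction is a stagewise greedy method, related to [5] and to the encoder of [22]. That encoder takes a fresh group of columns at each step, which would lose a power of $L$ here. We therefore search the same columns in every round.

**Proposition 4.2.** *Let $G$ be a $d\times n'$ standard Gaussian matrix with $n'\ge e^Ld/4$, and let $g=Gx'+z'$ with $x',z'$ fixed. With probability at least $1-CL^6e^{-cd/L^3}$ there is a vector $v$ with $Gv=g$ and*
$$\|v\|_q^q\le\frac d{1+q\Lambda}\Big(\frac{C\sqrt L\,\|g\|_2}d\Big)^q\quad\text{for all }0<q\le2.\tag{4.4}$$
*The constants are absolute.*

*Proof.* For bounded $L$ this follows from Lemma 2.2(ii), Hölder's inequality and $1+q\Lambda\le e^{q\Lambda}$. So let $L$ exceed a large absolute constant. We may assume $d\ge L^3$, since otherwise the statement is empty.

(i) *Reduction to a fixed target.* Let $J$ index the $\lfloor n'/2\rfloor$ entries of $x'$ of smallest modulus. Let $\mathcal F$ be the event that no suitable $v$ is supported on $J$. If $x'\ne0$, normalize $\|x'\|_2=1$ and put $a=x'_J$. Then $\|a\|_2^2\le1/2$ and $\|a\|_4^4\le1/n'$.

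Let $P_a$ be the law of $(G_J,Gx')$, and let $P_0$ be the product of its marginals. Mehler's expansion, applied to each row, gives
$$\int\frac{dP_a}{dP_0}\frac{dP_{a'}}{dP_0}\,dP_0=\Big(\sum_{j\ge0}\langle a,a'\rangle^j\Big)^d=(1-\langle a,a'\rangle)^{-d}.$$
The event $\mathcal F$ is invariant under sign changes of the columns. We may therefore average $P_a$ over the signs of the $a_i$, a device familiar from detection problems [15]. With independent random signs $\varepsilon_i$, the Cauchy–Schwarz inequality yields
$$P_a(\mathcal F)^2\le P_0(\mathcal F)\,\mathbb E\Big(1-\sum_i\varepsilon_ia_i^2\Big)^{-d}\le P_0(\mathcal F)\,\mathbb Ee^{2d|\sum_i\varepsilon_ia_i^2|}\le2e^{2d^2/n'}P_0(\mathcal F).$$
The exponent $2d^2/n'\le8de^{-L}$ is negligible compared with $d/L^3$. Thus it suffices to treat a fixed unit vector $g$, using only columns from $J$.

(ii) *The rounds.* Put $M=576$, $d_0=d$, $b_r=\lceil Md_r/L^2\rceil$ and $d_{r+1}=d_r-b_r$. Stop at the first $R$ with $d_R\le d/L$. Then $R\le L^3$ and $d_R\ge d/(2L)$. For $r<R$, the $b_r$ are nonincreasing and
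$$M/L^2\le b_r/d_r\le2M/L^2,\qquad b_r\ge d/L^3.$$
Take a pool of $n_0=\lfloor e^Ld/16\rfloor$ columns from $J$, and reserve $2d_R$ other columns from $J$.

Let $\theta^2=2(\Lambda-C')$ and $\pi_0=\mathbb P(\theta\le N(0,1)\le2\theta)$. The probability $\pi_0$ is of order $e^{C'}e^{-L}L^{-2}$, so we can fix an absolute $C'$ with $n_0\pi_0\ge8b_0$. For large $L$ we have $2L\le\theta^2\le4L$ and $R\pi_0\le1/8$.

At the start of round $r$, let $H_r$ be the orthogonal complement of the columns chosen so far. Write $P_{H_r}g=\rho_re_r$ with $\rho_r>0$ and $\|e_r\|_2=1$, where $P$ denotes orthogonal projection. Define
$$K_r=\{h\in\mathbb R^d:\theta\le\langle h,e_r\rangle\le2\theta\},\qquad K_r'=K_r\setminus\bigcup_{j<r}K_j .$$
Reveal the pool columns lying in $K_r'$, and choose the first $b_r$ of them. They form a matrix $G_r$. Let $W_r$ be the range of $P_{H_r}G_r$, and let $\Xi_r$ be the projection of $G_r$ onto $H_r\cap e_r^\perp$. Call the round *good* if:

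- (a) the number of revealed columns lies between $b_r$ and $4n_0\pi_0$;
- (b) the singular values of $\Xi_r$ are within $4\sqrt{b_r}$ of $\sqrt{d_r}$;
- (c) $\|P_{W_j}G_r\|\le4\sqrt{b_j}$ for all $j<r$.

In a good round $\sigma_{\min}(P_{H_r}G_r)\ge\sqrt{d_r}/2$, so $\dim H_{r+1}=d_{r+1}$. Also $\rho_{r+1}>0$, because $\Xi_r$ is injective. Put $f=G_r^Te_r$. The space $W_r$ contains $\|f\|_2^2e_r+\Xi_rf$, and $\|f\|_2^2\ge b_r\theta^2$. Therefore
$$\Big(\frac{\rho_r}{\rho_{r+1}}\Big)^2\ge1+\frac{b_r\theta^2}{(\sqrt{d_r}+4\sqrt{b_r})^2}.$$
Both $\sqrt{b_r/d_r}$ and $b_r\theta^2/d_r$ are $O(1/L)$. Taking logarithms gives $\log(\rho_r/\rho_{r+1})\ge(\Lambda-C)b_r/d_r$. Hence, with $\mu=\Lambda-C''\in[L,2L]$ for an absolute $C''$,
$$\frac{\rho_{r+1}}{\rho_r}\le\Big(\frac{d_{r+1}}{d_r}\Big)^{\mu+1},\qquad\Big(\frac{d_{r+1}}{d_r}\Big)^{\mu}\le e^{-M/L}.\tag{4.5}$$
Moreover,
$$\|P_{W_r}g\|_2\le\rho_r\|f\|_2/\sigma_{\min}(P_{H_r}G_r)\le C\rho_r/\sqrt L.\tag{4.6}$$

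(iii) *The rounds are good.* Suppose that the rounds before $r$ were good. For $j<r$, (4.5) gives $s:=\langle e_j,e_r\rangle=\rho_r/\rho_j\le e^{-M(r-j)/L}$. Let $\gamma_d$ be standard Gaussian measure, and let $\bar\Phi$ be the Gaussian tail function. The function $\bar\Phi(t)e^{t^2/2}$ is decreasing, so
$$\gamma_d(K_j\cap K_r)\le\bar\Phi\Big(\theta\sqrt{\tfrac2{1+s}}\Big)\le2\pi_0e^{-L(1-s)/2}\le2\pi_0\big(e^{-L/4}+e^{-M(r-j)/4}\big).$$
Summing over $j<r$ gives $\gamma_d(K_r')\ge\pi_0/2$.

At least $n_0/2$ pool columns remain unrevealed. Given the past, they are independent Gaussian vectors conditioned to avoid $\bigcup_{j<r}K_j$. The number of them in $K_r'$ is binomial, with mean between $n_0\pi_0/4\ge2b_0$ and $2n_0\pi_0$. Thus (a) fails with probability at most $2e^{-cb_r}$.

The chosen columns are independent with law $\gamma_d(\,\cdot\mid K_r')$. Their joint density with respect to $\gamma_d(\,\cdot\mid K_r)^{\otimes b_r}$ is at most $2^{b_r}$. Under the latter law, their components orthogonal to $e_r$ are standard Gaussian. Lemma 2.1(i) with $s=2\sqrt{b_r}$ shows that (b) or (c) fails with probability at most $2^{b_r}\cdot2Re^{-2b_r}$. So all rounds are good except with probability $CL^6e^{-cd/L^3}$.

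(iv) *The coefficients.* Let $G_R$ consist of the reserved columns. Lemma 2.2(ii), applied in $H_R$, gives a $d_R$-sparse $v_R$ with
$$P_{H_R}G_Rv_R=P_{H_R}g,\qquad\|v_R\|_2\le C\rho_R/\sqrt{d_R}.$$
Given the rounds, $v_R$ is independent of each $P_{W_r}G_R$. Hence $\|P_{W_r}G_Rv_R\|_2\le4\sqrt{b_r}\|v_R\|_2$ for all $r<R$. These assertions fail with probability at most $CL^3e^{-cd/L^3}$.

For $r=R-1,\dots,0$, define $v_r$ by $P_{W_r}\sum_{j\ge r}G_jv_j=P_{W_r}g$. Then $\sum_rG_rv_r=g$, so the blocks $v_r$ form a solution $v$. Put
$$\zeta_r=(d_r/d)^{\mu+1}/\sqrt{d_r},\qquad \Sigma_r=\sum_{j\ge r}\|v_j\|_2.$$
Use (4.5), (4.6), (c) and the inequality $8\sqrt{2M}\le M/2$ to obtain
$$\|v_r\|_2\le\frac{C\zeta_r}{\sqrt L}+\frac M{2L}\Sigma_{r+1},\qquad\text{and so}\qquad\frac{\Sigma_r}{\zeta_r}\le\frac C{\sqrt L}+e^{-M/(2L)}\frac{\Sigma_{r+1}}{\zeta_{r+1}}.$$
Since $\Sigma_R\le C\zeta_R$, we get $\Sigma_r\le C\sqrt L\,\zeta_r$. This in turn gives $\|v_r\|_2\le C\zeta_r/\sqrt L$ for $r<R$. Set $b_R=d_R$. Hölder's inequality in each block yields
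$$\|v\|_q^q\le\Big(\frac{C\sqrt L}d\Big)^q\sum_{r\le R}b_r(d_r/d)^{q\mu}.$$

We have $(d_r/d_{r+1})^\mu\le e$, so the terms with $r<R$ sum to at most $e^qd\int_{d_R/d}^1s^{q\mu}ds$. The last term is at most $d\int_0^{d_R/d}s^{q\mu}ds+q\mu d_R/(1+q\mu)$, and $\mu d_R\le2d$. The whole sum is thus at most $e^{3q}d/(1+q\mu)$. Finally $1+q\Lambda\le e^{C''q}(1+q\mu)$, which proves (4.4). □

*Completion of the proof of Theorem 3.1.* Put $d=m-k$ and $e=Ax_{T^c}+z$, and let $H$ be the orthogonal complement of the range of $A_T$. With high probability $\|e\|_2\le2\tau$ and $\sigma_{\min}(A_T)\ge\eta/4$.

Condition on $A_T$. Apply Proposition 4.2 to $G=\sqrt mP_HA_{T^c}$ and $g=\sqrt mP_He$, noting that $n-k\ge e^Ld/4$. We obtain $v$ supported on $T^c$ with $P_H(e-Av)=0$ and
$$\|v\|_q^q\le\frac d{1+q\Lambda}\big(C\tau\sqrt{L/m}\big)^q,\qquad0<q\le2.\tag{4.7}$$
The cases $q=1,2$ and (2.3) give $\|Av\|_2\le C\tau$. Hence $e-Av=Ah$ for some $h$ supported on $T$ with $\|h\|_2\le C\tau$. The vector $x_T+h+v$ is feasible in (2.1).

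If $E\le\tau$, then (3.1) is trivial. Otherwise rescale so that $E=\sqrt m$, and put $\sigma=\tau/E<1$. Write
$$(|s|/\sqrt L)^p=\psi(s)+\chi(s),\qquad\psi(s)=\min\{1,|s|/\sqrt L\}^p.$$
The function $\chi$ is nonnegative and $p$-Lipschitz. Since $1+p\ell_i\le3$,
$$\sum_{i\in T}(1+p\ell_i)\,|\chi(\hat x_i)-\chi(x_i+h_i)|\le Cpm.$$
Proposition 4.1, the minimality of $\hat x$ and (4.7) now give
$$(1-Cp)m\le\sum_i(1+p\ell_i)\psi(\hat x_i)\le\sum_{i\in T}\psi(x_i+h_i)+p\,\ell(T)+d\sigma^p+Cpm.$$
Put $q_i=\min\{1,\max\{|x_i|,\sigma\}\}$. Then $\psi(x_i+h_i)\le q_i^p+p|h_i|/\sigma$, and $\|h\|_1\le Cm\sigma$. Therefore
$$d(1-\sigma^p)+\sum_{i\in T}(1-q_i^p)\le p\,\ell(T)+Cpm.$$
Division by $p$ gives (3.1). □

### 4.2. Proof of Corollary 3.1

By (3.1), $\phi_p(E/\tau)\le s:=\gamma+C\le CL$. For small $c$ we have $ps\le1/2$. Then
$$E/\tau\le(1-ps)^{-1/p}\le e^{s+ps^2}\le Ce^{\gamma+p\gamma^2}.$$
Let $\tau$ decrease to $\|x_{T^c}\|_2+\|z\|_2$. □

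### 4.3. Proof of Theorem 3.2

We show that an error which (3.1) does not exclude is, up to a constant, unavoidable for every decoder.

(i) *The critical error.* Put $\eta_1=\eta/8$, $k_0=\lfloor(1-\eta_1)m\rfloor$ and $I=\{1,\dots,k_0\}$. Relabel the coordinates so that $|x_1|\ge|x_2|\ge\cdots$.

For $T\subset I$ put $\tau_T=\|x_{T^c}\|_2+\epsilon$. Consider (3.1) with the constant belonging to $\eta_1$ and with $\ell(T)$ increased to $|T|\Lambda$. Let $E_T$ be the supremum of the errors that satisfy it for all positive $\tau\ge\tau_T$. Let $E=\min_TE_T$.

Theorem 3.1, applied to one minimizing set $T$, gives $\|\hat x-x\|_2\le E$ with high probability. For small $c$ we have $E\le E_\emptyset<\infty$. Also $E\ge\tau_I$, because $E_T\ge\tau_T\ge\tau_I$. We may assume $E>0$. It remains to prove that $\mathcal R_{m'}(\mathcal K,\epsilon)+\epsilon\ge cE$.

Let $T\subset I$ and $D\in[\tau_T,E]$ with $D>0$. Then $\phi_p(E/D)\le CL$, so $(D/E)^p\ge1-\eta_1$ if $c$ is small. Since $\phi_p(t)\ge t^{-p}\log_+t$, inequality (3.1) implies
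$$(1-\eta_1)\Big[m\log\frac ED-\sum_{i\in T}\log_+\frac{\min\{\sqrt m|x_i|,E\}}D\Big]\le|T|\Lambda+Cm.\tag{4.8}$$

(ii) *A random signal.* A *spike* of height $a$ on a set of $N$ coordinates is a random vector with one nonzero entry. Its position is uniform on the set, and its value is independent and uniform on $[a/2,a]$. Let $Y,Y'$ be independent copies and $\lambda=\sqrt m\,a/D$. Separating equal and unequal positions, we find
$$\mathbb Ee^{-m\|Y-Y'\|_2^2/D^2}\le B_N(\lambda):=\frac4{N\max\{1,\lambda\}}+e^{-\lambda^2/2}.\tag{4.9}$$
If $N=1$ and $\lambda\le1$, the expectation is also at most $e^{-c\lambda^2}$.

For $i\in I$ put $a_i=\min\{|x_i|,\vartheta\}$. Here $\vartheta=\infty$ if $\|x_I\|_2\le E$, and otherwise $\vartheta$ is chosen so that $\sum_Ia_i^2=E^2$. In both cases $\vartheta\ge E/\sqrt m$. Let $X$ be the sum of the following independent spikes, placed on disjoint sets:

- for $i\in I$, a spike of height $a_i$ on $N=\lfloor n/(2m)\rfloor\ge e^L/16$ coordinates;
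- for $k_0<i\le k_0+\lceil n/2\rceil$, a spike of height $|x_i|$ on one coordinate.

Then $X\in\mathcal K$ and $\|X\|_2\le2E$. The squared heights in the second group sum to at least $\|x_{I^c}\|_2^2/2$.

Put $\lambda_i=\sqrt m\,a_i/D$. Let $\Psi(D)$ be the product of $\prod_{i\in I}B_N(\lambda_i)$ and the expectations in (4.9) for the second group. For an independent copy $X'$ of $X$, Markov's inequality gives $\mathbb P(\|X-X'\|_2\le D)\le e^m\Psi(D)$. We claim that
$$\Psi(D)\le C^m(D/E)^{(1-4\eta_1)m}\quad\text{for }\epsilon\le D\le E,\ D>0.\tag{4.10}$$
This is clear at $D=E$.

(iii) *The case $\sqrt m\,a_{k_0}\le D<E$.* Here $a_{k_0}=|x_{k_0}|$, so all spikes in the second group have $\lambda\le1$. Expanding the product over $I$ gives $\Psi(D)\le C^m\max_{T\subset I}e^{-\Theta_T}$, where
$$\Theta_T=|T|L+\sum_{i\in T}\log_+\lambda_i+\frac{cms^2}{D^2},\qquad s^2=\sum_{i\in I\setminus T}a_i^2+\|x_{I^c}\|_2^2.$$
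Put $D'=D+s$. Then
$$cms^2/D^2\ge m\log(D'/D)-Cm.\tag{4.11}$$
If $D'\ge\eta_1E/2$, this already gives $\Theta_T\ge m\log(E/D)-Cm$.

Otherwise let $Q=\{i\in I\setminus T:|x_i|>\vartheta\}$. If $Q$ is nonempty, then $|Q|\vartheta^2\le s^2$ and $|T|\vartheta^2\ge E^2-s^2$. So $|Q|\le\eta_1|T|$ in all cases. Moreover $\tau_{T\cup Q}\le D'$.

Apply (4.8) to $T\cup Q$ and $D'$. Use $\min\{\sqrt m|x_i|,E\}\le\sqrt m\,a_i$ on $T$, and $\Lambda\le(1+\eta_1)L+C$. This yields
$$(1-\eta_1)^2m\log\frac E{D'}\le(1+\eta_1)^2\Big(|T|L+\sum_{i\in T}\log_+\lambda_i\Big)+Cm.$$
Together with (4.11), it gives $\Theta_T\ge(1-4\eta_1)m\log(E/D)-Cm$. So (4.10) holds in this case.

(iv) *The case $D<D_1:=\min\{\sqrt m\,a_{k_0},E\}$.* The function $\lambda B_N(\lambda)$ is nonincreasing on $[1,\infty)$, and the expectations in (4.9) increase with $D$. Hence $\Psi(D)\le(D/D_1)^{k_0}\Psi(D_1)$. Since (4.10) holds at $D_1$ and $k_0\ge(1-4\eta_1)m$, it holds at $D$.

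(v) *Conclusion.* We have $(1-4\eta_1)m-m'\ge\eta m/4$. By (4.10), the sum in (2.4), with $m'$ in place of $m$, is at most $C^m\delta^{\eta m/4}$. Fix $\delta=\delta(\eta)$ so that this is at most $C_*^{-m}$. Then either $\epsilon>\delta E$, or Lemma 2.3 gives $\mathcal R_{m'}(\mathcal K,\epsilon)\ge\delta E/3$. □

### 4.4. Proof of Theorem 3.3

Normalize $\|x\|_2=1$, so that $\|x\|_p^p\ge m^{1-p/2}/3$. By Proposition 4.2 with $G=\sqrt mA$, with high probability there is a $v$ with $Av=Ax$ and
$$\|v\|_p^p\le C\,\frac{L^{p/2}}{pL}\,m^{1-p/2},$$
where $C$ is absolute. The function $p\mapsto L^{p/2}/(pL)$ is log-convex. For $L\ge C_0\ge3$, it is at most $C_0^{-1/2}$ at both ends of $[C_0/L,1]$. Hence $\|v\|_p<\|x\|_p$ if $C_0$ is large.

On the other hand, $m'>m/2$. So with $m'$ noiseless Gaussian measurements, each fixed vector in $\mathcal K$ is almost surely the unique sparsest solution. □

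### 4.5. Proof of Theorem 3.4

(i) For the lengths behind (2.2), we have $e^\gamma=(4L^{3/2})^{k/(m-k)}\Gamma$ and $p\gamma^2\le C$. Apply Corollary 3.1.

(ii) We may assume $\epsilon>0$. Put $E=\delta\Gamma\epsilon$, where $\delta=\delta(\eta)$ is small. If $\epsilon>\delta E$, there is nothing to prove.

Otherwise let $X$ be a sum of independent spikes on disjoint sets. Take $a$ spikes of height $E/\sqrt a$, each on $\lfloor\tilde n/m\rfloor$ coordinates of $\tilde T$. Take also $b$ spikes of height $E/\sqrt b$, each on $\lfloor n/(2m)\rfloor$ coordinates outside $\tilde T$. Then $X\in\mathcal K_{a,b}$ and $\|X\|_2\le2E$.

For $D\in\mathcal D$, the ratio $\lambda=E/D$ lies in $[1/\delta,\delta\Gamma]$. Markov's inequality and (4.9) give
$$\lambda^m\,\mathbb P(\|X-X'\|_2\le D)\le C^m\big[(\lambda/\Gamma)^{m-k}+\lambda^me^{-m\lambda^2/2}\big]\le C^m\big[(\lambda/\Gamma)^{m-k}+\lambda^{-m}\big].$$
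The sum over $\mathcal D$ is at most $C^m\delta^{\eta m}$. For small $\delta$, Lemma 2.3 yields $\mathcal R_m(\mathcal K_{a,b},\epsilon)\ge\delta^2\Gamma\epsilon/3$. □

## 5. Examples

The following statements are consequences of the theorems; no simulations are reported.

**Example 5.1.** Let $x_j=j^{-2}$, as in [6], and take $k=\lfloor m/L\rfloor$. For every $p\le c/L$, however small, Corollary 3.1 gives
$$\|\hat x-x\|_2\le C\big((L/m)^{3/2}+\|z\|_2\big).$$

**Example 5.2.** Let $x_j=2^{-j}$, $z=0$ and $p\le c/L$. Taking $k=\lfloor(1-\eta)m\rfloor$ gives an error of at most $(4n/m)^C2^{-(1-\eta)m}$. The bounds of [19, 24] give only $2^{-cm/L}$ up to a constant factor.

**Example 5.3.** Let $m=2k$ and $|\tilde T|=k$, and let a fraction $\alpha$ of $\tilde T$ be correct. The best possible amplification of noise is at least $c(n/m)^{1-\alpha}$, in the sense of Theorem 3.4(ii). For $p\le c/L^2$, the single weight (2.2) attains this within a factor $CL^{3/2}$ for every $\alpha$, including $\alpha<1/2$.

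## 6. Conclusions

For Gaussian measurements, weighted $\ell_p$ minimization with $p\le c/\log(4n/m)$ matches the best decoder on every symmetric solid class. The price is a constant factor, a term of the order of the noise, and an arbitrarily small fraction of additional measurements. Unweighted minimization with a fixed exponent, including $p=1$, does not have this property. A support estimate is used optimally, up to a logarithmic factor, by a weight that requires no knowledge of its accuracy. We have not determined whether the fraction of additional measurements in Theorem 3.2 is necessary.
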